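\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\proof}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
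\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}
\newtheorem{Ex}[Lem]{Example.}

\begin{document}

\begin{center}
{\bfseries\Large Existence and non-existence of consistent drift estimators\\[2mm]
for supercritical multi-asset Heston models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{2020 Mathematics Subject Classifications\/}: 62M05, 62F12, 60J80, 91G70.}
\footnotetext{\textit{Key words and phrases\/}: Heston model, supercritical affine diffusion, consistency, lower bound.}}

\begin{abstract}
In a supercritical Heston model, one continuously observed price path gives the growth rate of the variance with an exponentially small error. We show that this breaks down for two or more assets whose variances may enter each other's drifts. Under the Feller condition, with all drift parameters unknown, no estimator of the drift matrix of the variances is consistent, even on a suitable family of pairwise singular laws. For irreducible supercritical matrices and at least three assets, consistent estimation becomes impossible exactly when the non-leading eigenvalues are allowed real parts above half the growth rate. Among diagonalizable supercritical matrices with positive off-diagonal entries, we characterize those having a neighbourhood on which a consistent estimator exists.
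\end{abstract}

\section{Introduction}

Statistical results for supercritical branching and affine processes tend to follow one pattern. The immigration rate cannot be learned from a single trajectory, whereas the coefficients which multiply the growing state can. For the Heston model this was established by Barczy and Pap \cite{BP}, as a step towards inference for multi-dimensional affine processes. We ask how far the positive half of the pattern extends when arbitrary estimators are allowed.

Consider the Heston model with $d$ assets
\begin{equation}\label{SDE}
\begin{cases}
\dd Y^i_t=\bigl(a_i+(BY_t)_i\bigr)\,\dd t+\sigma_i\sqrt{Y^i_t}\,\dd W^i_t,\\[1mm]
\dd X^i_t=\bigl(\alpha_i-(\beta Y_t)_i\bigr)\,\dd t
 +\tau_i\sqrt{Y^i_t}\,\bigl(\varrho_i\,\dd W^i_t+\sqrt{1-\varrho_i^2}\,\dd \widetilde W^i_t\bigr),
\end{cases}
\qquad i=1,\dots,d.
\end{equation}
Here $(W,\widetilde W)$ is a $2d$-dimensional standard Wiener process. The constants $\sigma_i,\tau_i>0$, $\varrho_i\in(-1,1)$ and the initial value $(y_0,x_0)\in(0,\infty)^d\times\RR^d$ are known. The unknown parameters are $a,\alpha\in\RR^d$ and $B,\beta\in\RR^{d\times d}$. Throughout, the Feller condition $a_i\ge\sigma_i^2/2$ holds, and $B$ belongs to the set $\cM_d$ of matrices with non-negative off-diagonal entries. The model is supercritical if the largest real eigenvalue $s$ of $B$, the growth rate, is positive. One observes $(X_t)_{t\in[0,T]}$, and $T\to\infty$.

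For $d=1$ this is the model of \cite{BP}, with $b=-B$. In the supercritical case Barczy and Pap \cite[Theorems 4.4 and 7.1, Corollary 7.3]{BP} prove that the maximum likelihood estimator (MLE) of $(b,\beta)$ has error of order $\ee^{-sT/2}$, and that the MLEs of $a$ and $\alpha$ are inconsistent. This builds on work of Overbeck \cite{Ove} on the variance process. Benke and Pap \cite{BenPap} treat efficiency. Ben Alaya, Dahbi and Fathallah \cite{BDF} find the same pattern in a special supercritical case of an affine model with one square-root factor and several real coordinates.

Lockhart \cite{Loc} proved that consistent estimators do not exist for most parameters of a supercritical Galton--Watson process, and Braunsteins, Hautphenne and Kerlidis \cite{BHK} treat controlled branching processes. The classical argument exhibits two parameter values whose laws are not mutually singular. It is of no use for $B$, since distinct irreducible supercritical matrices have singular laws (Remark \ref{Rem_sing}). That pairwise singularity need not suffice for recovering a parameter is known from the theory of orthogonal kernels, see Mauldin, Preiss and von Weizs\"acker \cite{MPW}.

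The closest earlier work concerns linear models with additive noise. Least squares is inconsistent for a vector autoregression having an explosive root of geometric multiplicity at least two. This goes back to Anderson \cite{And}, and was analysed by Duflo, Senoussi and Touati \cite{DST}, Nielsen \cite{Nie}, and Phillips and Magdalinos \cite{PM}. The last paper restores consistency in its explosive setting by instrumental variables. Basak and Lee \cite{BL} exclude such roots in their consistency theorem for Ornstein--Uhlenbeck processes. These are results on particular estimators. We know of no earlier result showing that all estimators of the drift matrix fail, or deciding where they do.

We now describe our results and the plan of the paper. Section \ref{Prel} contains preliminaries. Section \ref{Refl} introduces a reflection of $B$ which replaces an eigenvalue $\lambda$ by $s-\lambda$, and expands the corresponding likelihood ratio. The lower bounds are in Section \ref{Neg}. The simplest one concerns $d\ge2$ independent Heston models with a common growth rate. Their law on the infinite time interval is absolutely continuous with respect to a mixture of laws whose matrices have rank one (Theorem \ref{Thm_indep}). So not even the trace of $B$ has a consistent estimator on the set of all supercritical matrices.

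Section \ref{MLE} identifies the limit of the MLE, and Section \ref{Pos} uses it to show that the lower bounds are sharp in two senses. First, consider all irreducible supercritical matrices whose non-leading eigenvalues have real part at most $qs$. On this set a consistent estimator exists if and only if $d\le2$ or $q\le1/2$ (Theorem \ref{Thm_threshold}). Second, let $B$ be supercritical and diagonalizable, with positive off-diagonal entries and Perron vector $u$. Then no neighbourhood of $B$ admits a consistent estimator if and only if some eigenvalue $\lambda$ has two independent left eigenvectors, and
\begin{itemize}
\item either $\Re\lambda=s/2$,
\item or $\Re\lambda>s/2$ and both vectors are orthogonal to a left eigenvector for $s-\lambda$, with respect to the bilinear form $\diag(\sigma_i^2u_i)$.
\end{itemize}
This is Theorem \ref{Thm_local}. The criterion is not the one for failure of the MLE, and it depends on the diffusion coefficients (Example \ref{Ex}). The Appendix contains a martingale inequality.

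\section{Preliminaries}\label{Prel}

Write $\one=(1,\dots,1)^\top$ and $\Sigma(y)=\diag(\sigma_i^2y_i)$, and let $e_i$ be the unit vectors. A left eigenvector of $B$ is a vector $\ell\ne0$ with $\ell^\top B=\lambda\ell^\top$. It is taken real if $\lambda$ is real, and transposition involves no conjugation. The letters $C,c,\eta$ denote finite positive constants which may change from line to line. In almost sure estimates they may be random, but they do not depend on time or on the alternative parameter.

The system \eqref{SDE} has a unique strong solution, see \cite{FM}. By comparison with one-dimensional square-root diffusions, $Y$ stays in $(0,\infty)^d$. As in \cite[Remark 2.5]{BP}, the path of $X$ determines that of $Y$, because $\langle X^i\rangle_t=\tau_i^2\int_0^tY^i_r\,\dd r$. Put $\kappa=\diag(\varrho_i\tau_i/\sigma_i)$ and $\gamma=\beta+\kappa B$. Then
\begin{equation}\label{Xtilde}
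\dd(X-\kappa Y)^i_t=(\alpha-\kappa a-\gamma Y_t)_i\,\dd t+\tau_i\sqrt{(1-\varrho_i^2)Y^i_t}\,\dd\widetilde W^i_t .
\end{equation}
Fix $a,\alpha,\gamma$ arbitrarily, and let $\PP_B$ be the law of $(Y_t,X_t)_{t\ge0}$. By \eqref{Xtilde}, the conditional law of $X$ given $Y$ does not depend on $B$. For $B,B'\in\cM_d$ the laws are equivalent on $[0,T]$, since neither process reaches the boundary, see \cite{CFY}. Under $\PP_B$, the density $\Lambda_T(B')$ of $\PP_{B'}$ with respect to $\PP_B$ on $[0,T]$ satisfies
\begin{equation}\label{LR}
\log\Lambda_T(B')=\int_0^T\bigl(\Sigma(Y_t)^{-1/2}(B'-B)Y_t\bigr)^\top\dd W_t
-\frac12\int_0^T\bigl\|\Sigma(Y_t)^{-1/2}(B'-B)Y_t\bigr\|^2\dd t .
\end{equation}
The right-hand side is a polynomial in $B'$, and is thereby defined for all $B'$ simultaneously.

\begin{Def}
A set $\Theta\subset\cM_d$ is estimable if some estimator based on $(X_t)_{t\in[0,T]}$ converges to $B$ in probability as $T\to\infty$, for every $B\in\Theta$ and all admissible $a,\alpha,\beta$.
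\end{Def}

All our negative results come from the following standard argument with two priors. They therefore remain valid when $a$, $\alpha$ and $\gamma$ are known.

\begin{Lem}\label{Lem_mix}
Let $\Theta_1,\Theta_2\subset\cM_d$ be Borel sets at positive distance from each other, and let $\QQ_j$ be a mixture of the laws $\PP_B$, $B\in\Theta_j$. Suppose that the densities of $\QQ_1$ with respect to $\QQ_2$ on $[0,T]$, $T\in\NN$, are tight under $\QQ_1$. Then $\QQ_1\ll\QQ_2$, and $\Theta_1\cup\Theta_2$ is not estimable. Moreover, there is $c>0$ such that
\begin{equation}\label{minimax}
\sup_{B\in\Theta}\PP_B\bigl(\|\widetilde B_T-B\|\ge c\bigr)\ge c
\end{equation}
for every $T$, every estimator $\widetilde B_T$, and every $\Theta\subset\cM_d$ whose closure contains $\Theta_1\cup\Theta_2$.
\end{Lem}

\proof
Tightness under $\QQ_1$ is uniform integrability of the density martingale under $\QQ_2$. Hence $\QQ_1\ll\QQ_2$, and there is $c_0>0$ with $\QQ_1(E^{\mathrm c})+\QQ_2(E)\ge2c_0$ for all events $E$. Let $2\delta$ be the distance between the two sets, and take $E=\{\operatorname{dist}(\widetilde B_T,\Theta_1)<\delta\}$. For a consistent estimator the sum would tend to zero by dominated convergence. For any estimator, some $B\in\Theta_1\cup\Theta_2$ has $\PP_B(\|\widetilde B_T-B\|\ge\delta)\ge c_0$. By \eqref{LR} and Scheff\'e's lemma, the law on $[0,T]$ is continuous in $B$ in total variation, which gives \eqref{minimax}.
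\proofend

Let $\cI_d$ be the set of irreducible supercritical matrices in $\cM_d$. For $B\in\cI_d$ the eigenvalue $s$ is simple, the others have smaller real parts, and there is a positive vector $u$ with $Bu=su$ and $\one^\top u=1$. Put
\[
A=B-\frac s2I,\qquad D=\Sigma(u),\qquad Z_t=\ee^{-st/2}Y_t,\qquad
V_t=\ee^{-st}\one^\top Y_t,\qquad \pi_t=\frac{Y_t}{\one^\top Y_t}.
\]
Let $P_+,P_0,P_-$ be the spectral projections of $A$ for the eigenvalues with positive, zero and negative real part. Extend $W$ independently to negative times, and define
\begin{align*}
\xi_t&=\int_{-\infty}^t\ee^{A(t-r)}P_-D^{1/2}\,\dd W_r-\int_t^\infty\ee^{A(t-r)}P_+D^{1/2}\,\dd W_r,\\
\zeta_t&=\int_0^t\ee^{A(t-r)}P_0D^{1/2}\,\dd W_r .
\end{align*}
The Gaussian process $\xi$ is stationary and ergodic, with bounded spectral density. Almost surely, $\xi$ and $\zeta$ grow at most polynomially.

The role of $s/2$ in the next proposition is classical for multi-type branching, see Kesten and Stigum \cite{KS}. The use of future noise in $\xi$ is borrowed from \cite{Nie,PM}.

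\begin{Pro}\label{Pro_path}
Let $B\in\cI_d$. There are a random variable $V>0$ and a random vector $U\in\ran(P_++P_0)$ such that, almost surely,
\begin{align}
\ee^{-st}Y_t&=Vu+O(\ee^{-\eta t}),\label{first}\\
Z_t&=\ee^{At}U+\sqrt V(\xi_t+\zeta_t)+O(\ee^{-\eta t}).\label{second}
\end{align}
If $\ell$ is a left eigenvector of $A$ for an eigenvalue with positive real part, then $\ell^\top U\ne0$ almost surely.
\end{Pro}

\proof
We use twice the following consequence of variation of constants. Suppose $\dd x_t=Fx_t\,\dd t+\dd R_t$, where $F$ is a matrix and the continuous function $R$ converges exponentially fast. Then $x_t=\ee^{Ft}x_*+O(\ee^{-\eta t})$, with $x_*$ in the spectral subspace of $F$ for the closed right half-plane.

First take $x_t=\ee^{-st}Y_t$, $F=B-sI$ and $\dd R_t=\ee^{-st}(a\,\dd t+\Sigma(Y_t)^{1/2}\dd W_t)$. Since $\EE\|Y_t\|\le C\ee^{st}$, Doob's inequality and the Borel--Cantelli lemma show that $R$ converges exponentially fast. This gives \eqref{first} with $V\ge0$. Let $w$ be a positive left eigenvector of $B$ for $s$. The drift of $\log(\ee^{-st}w^\top Y_t)$ is
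\[
\frac{w^\top a}{w^\top Y_t}-\frac{\sum_iw_i^2\sigma_i^2Y^i_t}{2(w^\top Y_t)^2},
\]
which is non-negative since $\sigma_i^2\le2a_i$. A continuous local martingale cannot tend to $-\infty$, so $V>0$.

Next, $\dd Z_t=AZ_t\,\dd t+\ee^{-st/2}a\,\dd t+H_t\,\dd W_t$ with $H_t=\Sigma(\ee^{-st}Y_t)^{1/2}=\sqrt VD^{1/2}+O(\ee^{-\eta t})$. For $t\in[k,k+1]$, the increment of $\int_0^\cdot H\,\dd W-\sqrt VD^{1/2}W$ over $[k,t]$ is
\[
\int_k^t(H_r-H_{\lfloor r\rfloor})\,\dd W_r+(H_k-\sqrt VD^{1/2})(W_t-W_k).
\]
By Lemma \ref{Lem_self} this is $O(\ee^{-\eta k})$. The process $\xi+\zeta$ solves $\dd x_t=Ax_t\,\dd t+D^{1/2}\dd W_t$. So the initial observation applies to $Z-\sqrt V(\xi+\zeta)$ with $F=A$, and gives \eqref{second}.

Finally, $\ell^\top\zeta_t=0$, while $\ell^\top\xi_t$ is independent of $(Y_r)_{r\le t}$ and has a fixed atomless law. On $\{\ell^\top U=0\}$ we have $V_t^{-1/2}\ell^\top Z_t-\ell^\top\xi_t\to0$. The probability of this event is therefore at most $\sup_x\PP(|\ell^\top\xi_0-x|\le\varepsilon)$ for every $\varepsilon>0$, hence zero.
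\proofend

\section{Reflections and their likelihood ratios}\label{Refl}

We start with linear algebra, in which $A$ is any real matrix and $D$ is positive definite. Let $M\subset\RR^d$ be $A$-invariant. Choose $L$ of full row rank with $\ker L=M$, and define $J$ by $LA=JL$. Suppose that the eigenvalues of $J$ all have positive real part, or all have negative real part. Then
\[
JQ+QJ^\top=LDL^\top
\]
has a unique solution. In the first case it is $Q=\int_0^\infty\ee^{-Jt}LDL^\top\ee^{-J^\top t}\,\dd t$, which is positive definite; in the second it is negative definite. The \emph{reflection of $A$ along $M$} is
\[
A^M=A+DS^M,\qquad S^M=-L^\top Q^{-1}L .
\]
It does not depend on the choice of $L$. For $M=\RR^d$ we put $S^M=0$. When $A=B-\frac s2I$, we write $B^M=B+DS^M$. This construction is the classical correspondence between invariant subspaces and solutions of an algebraic Riccati equation, see Willems \cite{Wil}. Put also
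\[
A^*=DA^\top D^{-1},\qquad G(A)=\begin{bmatrix}0&I\\A^*A&A-A^*\end{bmatrix}.
\]

\begin{Lem}\label{Lem_refl}
{\rm(i)} The matrix $S=S^M$ satisfies
\begin{equation}\label{Ric}
SA+A^\top S+SDS=0 .
\end{equation}
{\rm(ii)} We have $A^M=A$ on $M$, and $LA^M=J'L$ with $J'=-QJ^\top Q^{-1}$. Thus the reflection changes the signs of the eigenvalues of $J$, and $\tr(DS^M)=-2\tr J$. Moreover, $(A^M)^M=A$.

\noindent{\rm(iii)} A symmetric matrix $S$ satisfies \eqref{Ric} if and only if $G(A+DS)=G(A)$.

\noindent{\rm(iv)} The graph $\{(x,Ax):x\in\CC^d\}$ is invariant under $G(A)$, which acts as $A$ on it and as $-A^*$ on the quotient.
\end{Lem}

\proof
Substituting $LDL^\top=JQ+QJ^\top$ gives (i) and the formula for $J'$. The equation for $Q$, with $J'$ in place of $J$, is solved by $-Q$, so $(A^M)^M=A$. For (iii), note that $(DS)^*=DS$, so that $(A+DS)^*(A+DS)=A^*A+D(SA+A^\top S+SDS)$. For (iv), use the coordinates $(x,y-Ax)$ for $(x,y)\in\CC^{2d}$.
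\proofend

The lower bounds use a special case. Let $\ell$ be a left eigenvector of $A$ for an eigenvalue $\mu$ with $\nu=\Re\mu\ne0$. Put $\FF=\RR$, $m=1$ if $\mu$ is real, and $\FF=\CC$, $m=2$ otherwise. The map $Ly=\ell^\top y$ sends $\RR^d$ onto $\FF\cong\RR^m$; for $m=2$ this holds because $\ell$ and $\bar\ell$ are independent. The matrix $J$ is multiplication by $\mu$. We call the resulting reflection the reflection along $\ell$, and write $S_\ell$ for $S^M$. If $\nu>0$, then
\begin{equation}\label{Sell}
\tr(DS_\ell)=-2m\nu,\qquad c|\ell^\top y|^2\le-y^\top S_\ell y\le C|\ell^\top y|^2,\qquad
\|S_\ell y\|\le C|\ell^\top y|
\end{equation}
for $y\in\RR^d$, uniformly over compact sets of eigenvectors.

Equation \eqref{Ric} reduces the log-likelihood ratio, up to an error, to a boundary term and a linear function of $T$. The bound must hold for all alternatives simultaneously, because the relevant ones depend on the whole path. We also allow $B=sI$, with $A,Z_t,V_t,\pi_t$ defined as before.

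\begin{Pro}\label{Pro_LR}
Let $B\in\cI_d$, or $B=sI$ with $s>0$. Consider a compact set of pairs $(v,S)$ such that
\begin{itemize}
\item $v$ is a positive vector with $\one^\top v=1$ and $Bv=sv$;
\item $S$ is symmetric, $Sv=0$, \eqref{Ric} holds with $D=\Sigma(v)$, and $B+DS\in\cM_d$.
\end{itemize}
Then $\PP_B$-almost surely, for all these pairs and all $T\in\NN$,
\begin{multline}\label{LRexp}
\Bigl|\log\Lambda_T(B+DS)-\frac{Z_T^\top SZ_T}{2V_T}+\frac T2\tr(DS)\Bigr|\\
\le C+C\sum_{k=0}^{T-1}(1+k)\sup_{t\in[k,k+1]}\|\pi_t-v\|\bigl(1+\|SZ_t\|^2+|Z_t^\top SZ_t|\bigr).
\end{multline}
\end{Pro}

\proof
By \eqref{first}, applied to each coordinate if $B=sI$, the process $V_t$ and the coordinates of $\pi_t$ are bounded above and away from zero. We suppress $t$, and write $z=Z_t/\sqrt{V_t}$ and $\varepsilon=\|\pi-v\|$. Since $Sv=0$, we have $S\pi=O(\varepsilon)$. At the point $Y_t$, the function $F(y)=y^\top Sy/(2\,\one^\top y)$ satisfies
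\[
\nabla F=S\pi-\tfrac12(\pi^\top S\pi)\one=O(\varepsilon),\qquad (\one^\top Y)\nabla^2F=S+O(\varepsilon).
\]
Since $\one^\top Bv=s$, we also have
\[
\nabla F^\top BY=z^\top SBz-\tfrac12(z^\top Sz)\,\one^\top B\pi=z^\top SAz+O(\varepsilon|z^\top Sz|).
\]
By It\^o's formula and \eqref{Ric}, the drift of $F(Y_t)$ is therefore
\[
-\tfrac12z^\top SDSz+\tfrac12\tr(DS)+O\bigl(\varepsilon(1+|z^\top Sz|)\bigr).
\]
By \eqref{LR}, the drift of $\log\Lambda_t(B+DS)$ is
\[
-\tfrac12z^\top SD\Sigma(\pi)^{-1}DSz=-\tfrac12z^\top SDSz+O(\varepsilon\|Sz\|^2).
\]
The local martingale part of $\log\Lambda_t(B+DS)-F(Y_t)$ has the integrand
\[
\Sigma(\pi)^{1/2}\Bigl[(\Sigma(\pi)^{-1}D-I)Sz+\tfrac12\bigl((\pi-v)^\top Sz\bigr)\one\Bigr]=O(\varepsilon\|Sz\|).
\]
Each coordinate of this vector is a linear combination of finitely many fixed adapted processes of order $O(\ee^{st/2})$, with bounded coefficients depending on $(v,S)$. By Lemma \ref{Lem_self}, its integral over $[k,k+1]$ is bounded by
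$C(1+k)^{1/2}(\sup_{[k,k+1]}\varepsilon\|Sz\|+\ee^{-k/2})$, for all $k$ and $(v,S)$ at once. Sum over $k$, and note that $F(Y_T)=Z_T^\top SZ_T/(2V_T)$ and that $F(y_0)$ is bounded.
\proofend

\section{Non-existence of consistent estimators}\label{Neg}

We begin with independent assets. Let $w=(\sigma_1^{-2},\dots,\sigma_d^{-2})^\top$, and let $\dd v$ denote the uniform distribution on the positive vectors $v$ with $\one^\top v=1$.

\begin{Thm}\label{Thm_indep}
Let $d\ge2$, $s>0$ and $B_v=s\,vw^\top/(w^\top v)$. Then
\[
\PP_{sI}\ll\int\PP_{B_v}\,\dd v ,
\]
and the set consisting of $sI$ and the matrices $B_v$ is not estimable.
\end{Thm}

\proof
Take $B=sI$ and $D=\Sigma(v)$. Since $D^{-1}v=w$, we have $B_v=B+DS$ with
\[
S=s\Bigl(\frac{ww^\top}{w^\top v}-D^{-1}\Bigr).
\]
This matrix is symmetric, and $Sv=0$. The left-hand side of \eqref{Ric} equals $S(sI+DS)=SB_v=0$. Also $\tr(DS)=-(d-1)s$, so the $B_v$ stay away from $sI$.

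Apply Proposition \ref{Pro_path} to each coordinate under $\PP_{sI}$. It gives a random positive vector $v_*$ with $\one^\top v_*=1$, a variable $V>0$ and a stationary Gaussian process $\xi$ such that
\[
\|\pi_t-v_*\|\le C\ee^{-\eta t},\qquad \|Z_t-\ee^{st/2}Vv_*\|\le C(1+\|\xi_t\|).
\]
Consider the vectors $v$ with $\|v-v_*\|\le\ee^{-sT/2}$. For large $T$ they lie in one member of a fixed compact exhaustion of the open simplex, so Proposition \ref{Pro_LR} applies. For $t\le T$ both inequalities remain true with $v$ in place of $v_*$. As $Sv=0$, we get $\|SZ_t\|^2+|Z_t^\top SZ_t|\le C(1+\|\xi_t\|^2)$. The right-hand side of \eqref{LRexp} is then bounded, and
\[
\log\Lambda_T(B_v)\ge(d-1)sT/2-C(1+\|\xi_T\|^2).
\]
These vectors $v$ have measure at least $c\,\ee^{-(d-1)sT/2}$. The two exponential factors cancel, and
\[
\int\Lambda_T(B_v)\,\dd v\ge c\exp\{-C(1+\|\xi_T\|^2)\}
\]
for large $T$. By stationarity of $\xi$ the reciprocals are tight, and Lemma \ref{Lem_mix} applies.
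\proofend

\begin{Rem}
The trace of $sI$ is $ds$, and that of every $B_v$ is $s$. By the absolute continuity, no consistent test separates independent variances from variances fed by one common sum, and the trace has no consistent estimator. This example is a diffusion analogue of the representation of a P\'olya urn as a mixture of independent drawings, and of Feller's \cite{Fel} discussion of true and apparent contagion.
\proofend
\end{Rem}

The same cancellation occurs for irreducible matrices, at any eigenvalue beyond $s/2$ with two independent eigenvectors.

\begin{Thm}\label{Thm_double}
Let $B\in\cI_d$, and let $\lambda$ be an eigenvalue with $\Re\lambda>s/2$ having a two-dimensional space of left eigenvectors. Let $\dd\ell$ be the uniform distribution on the unit sphere of this space. Suppose that $B_\ell=B+DS_\ell\in\cM_d$ for all $\ell$ on the sphere. Then
\[
\PP_B\ll\int\PP_{B_\ell}\,\dd\ell ,
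\]
and the compact set consisting of $B$ and the matrices $B_\ell$ is not estimable.
\end{Thm}

\proof
Put $\mu=\lambda-s/2$ and $\nu=\Re\mu$. Since $s$ is simple, $\lambda\ne s$, and hence $\ell^\top u=0$ and $S_\ell u=0$. So Proposition \ref{Pro_LR} applies with $v=u$, and $\|\pi_t-u\|\le C\ee^{-\eta t}$. By \eqref{second},
\begin{equation}\label{ellZ}
|\ell^\top Z_t-\ee^{\mu t}\ell^\top U|\le C(1+\|\xi_t\|).
\end{equation}
If $|\ell^\top U|\le\ee^{-\nu T}$, then \eqref{Sell}, \eqref{LRexp} and \eqref{ellZ} give
$\log\Lambda_T(B_\ell)\ge m\nu T-C(1+\|\xi_T\|^2)$.
Whatever the value of $U$, such $\ell$ have measure at least $c\,\ee^{-m\nu T}$. Finally, $\tr B_\ell=\tr B-2m\nu$. We conclude by Lemma \ref{Lem_mix} as before.
\proofend

So far the alternatives lie at a fixed distance from $B$, and a good prior guess would exclude them. For the following matrices no guess is good enough.

\begin{Def}\label{Def_amb}
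A matrix $B\in\cI_d$ is ambiguous if it has an eigenvalue $\lambda$ with linearly independent left eigenvectors $\ell_1,\ell_2$ such that
\begin{itemize}
\item[{\rm(a)}] $\Re\lambda=s/2$, or
\item[{\rm(b)}] $\Re\lambda>s/2$, and $s-\lambda$ is an eigenvalue having a left eigenvector $\ell_0$ with $\ell_1^\top D\ell_0=\ell_2^\top D\ell_0=0$.
\end{itemize}
\end{Def}

\begin{Thm}\label{Thm_amb}
If $B\in\cI_d$ is ambiguous and has positive off-diagonal entries, then no neighbourhood of $B$ is estimable. For each neighbourhood there is $c>0$ such that \eqref{minimax} holds for all $T$, all estimators and all dense subsets $\Theta$ of that neighbourhood.
\end{Thm}

\proof
We find the sets required in Lemma \ref{Lem_mix} inside a given neighbourhood, which we may take within $\cI_d$. Put $\mu=\lambda-s/2$.

In case (a), let $P$ be the real spectral projection of $B$ for $\{\lambda,\bar\lambda\}$. For small $\varepsilon>0$, the matrix $B+\varepsilon P$ belongs to $\cI_d$ and has the same $s$ and $u$. The vectors $\ell_1,\ell_2$ are its left eigenvectors for $\lambda+\varepsilon$. In the reflection along a unit vector $\ell$ of their span, $\ee^{-Jt}$ is $\ee^{-\varepsilon t}$ times an orthogonal matrix, and $LDL^\top\ge cI$. Hence $Q\ge cI/(2\varepsilon)$, and $S_\ell=O(\varepsilon)$ uniformly in $\ell$. For small $\varepsilon$, the set in Theorem \ref{Thm_double} built on $B+\varepsilon P$ therefore lies in the neighbourhood.

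In case (b), we first construct a family of matrices through $B$. Let $\bar A$ be the reflection of $A$ along $\ell_0$, whose eigenvalue is $-\mu$, and let $L,J,Q,J'$ be the corresponding matrices. The matrix $\bar A$ is only an algebraic device and need not define a model. We claim that it has three independent left eigenvectors for $\mu$. One is $k_0=L^\top c_0$, where $c_0$ is a left eigenvector of $J'$ for $\mu$. For $j=1,2$, the vector $k_j=\ell_j+L^\top c_j$ is another, provided that
\[
c_j^\top(J'-\mu I)=\ell_j^\top DL^\top Q^{-1}.
\]
The kernel of $J'-\mu I$ is spanned by $Qy$, where $J^\top y=-\mu y$, and then $L^\top y$ is a multiple of $\ell_0$. The right-hand side annihilates $Qy$ because $\ell_j^\top D\ell_0=0$, so the equation can be solved. The complex column space of $L^\top$ is spanned by $\ell_0$ and $\bar\ell_0$, and $\ell_1,\ell_2$ are independent modulo this space. Thus $k_0,k_1,k_2$ are independent. They annihilate $u$, since $\bar Au=\frac s2u$ and $\mu\ne s/2$.

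For $z\in\FF^2$ put $k(z)=k_0+z_1k_1+z_2k_2$. Let $A_z=\bar A+DS_z$ be the reflection of $\bar A$ along $k(z)$, and put $B_z=A_z+\frac s2I$. The map $z\mapsto B_z$ is continuous. It is injective, because $\ker S_z$ determines the span of $k(z)$ and its conjugate, and hence the eigenvector $k(z)$ up to a factor. By Lemma \ref{Lem_refl}(ii), it sends $0$ to $B$. Choose $\varepsilon$ so that $B_z$ lies in the neighbourhood for $\|z\|\le3\varepsilon$. All these matrices have the same $s$, $u$ and $D$. Let $\QQ_1$ and $\QQ_2$ be the uniform mixtures of $\PP_{B_z}$ over the ball $\|z\|\le\varepsilon$ and over the shell $2\varepsilon\le\|z\|\le3\varepsilon$, respectively.

It remains to prove tightness. Fix $z$ in the ball, and work under $\PP_{B_z}$, with $U,\xi,\zeta,P_+,P_0$ referring to $B_z$. The map induced by $A_z$ on $\RR^d/\ker S_z$ has eigenvalues with negative real part. Hence $\ran(P_++P_0)\subset\ker S_z$, and on this space $A_z=\bar A$. It follows that $k(z)^\top U=0$, and that $k(z')^\top\zeta_t=0$ and $k(z')^\top\ee^{A_zt}U=\ee^{\mu t}k(z')^\top U$ for all $z'$. So \eqref{ellZ} holds for $\ell=k(z')$, uniformly in $\|z'\|\le3\varepsilon$. With $\nu=\Re\mu$ and $U'=(k_1^\top U,k_2^\top U)^\top$, put
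\[
x=\ee^{\nu T}|k(z')^\top U|=\ee^{\nu T}|(z'-z)^\top U'| .
\]

We have $B_{z'}=B_z+DS$ with $S=S_{z'}-S_z$. Here $Su=0$ and $\tr(DS)=0$. Since $G(A_{z'})=G(\bar A)=G(A_z)$, the matrix $S$ satisfies \eqref{Ric} for $A_z$. By \eqref{Sell} and \eqref{ellZ},
\[
\|SZ_t\|^2+|Z_t^\top SZ_t|\le C\bigl(1+\|\xi_t\|^2+x^2\ee^{-2\nu(T-t)}\bigr),\qquad t\le T.
\]
The right-hand side of \eqref{LRexp} is thus at most $C+o(1)x^2$, uniformly in $z'$. Apply the two-sided bound in \eqref{Sell} to the boundary term. For large $T$ we obtain
\[
-R_T-Cx^2\le\log\Lambda_T(B_{z'})\le R_T-cx^2,\qquad R_T=C(1+\|\xi_T\|^2).
\]
If $U'\ne0$, the set $\{x=0\}$ is an affine $\FF$-line through $z$. It has real codimension $m$ and crosses the interior of the shell. So the average of $\ee^{-cx^2}$ over the ball is at most $C\ee^{-m\nu T}$, and the average of $\ee^{-Cx^2}$ over the shell is at least $c\,\ee^{-m\nu T}$. If $U'=0$, both averages equal one. In either case the density of $\QQ_1$ with respect to $\QQ_2$ on $[0,T]$ is at most $C\ee^{2R_T}$ for large $T$. The densities are therefore tight under each $\PP_{B_z}$ with $\|z\|\le\varepsilon$, and by dominated convergence under $\QQ_1$.
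\proofend

\begin{Rem}
Matrices with simple eigenvalues are dense. By the last assertion of Theorem \ref{Thm_amb}, assuming simple eigenvalues does not make the minimax risk near an ambiguous matrix tend to zero.
\proofend
\end{Rem}

\section{Asymptotic behaviour of MLE}\label{MLE}

Our positive results start from the MLE, maximized without constraints as in \cite{BP}. By \eqref{Xtilde}, the MLE of $(a,B)$ depends on $Y$ only, and its $i$-th row is
\begin{equation}\label{MLEformula}
(\widehat a_{T,i},\,e_i^\top\widehat B_T)^\top
=\biggl(\int_0^T\begin{bmatrix}1\\Y_t\end{bmatrix}\begin{bmatrix}1\\Y_t\end{bmatrix}^\top\frac{\dd t}{Y^i_t}\biggr)^{-1}
\int_0^T\begin{bmatrix}1\\Y_t\end{bmatrix}\frac{\dd Y^i_t}{Y^i_t}.
\end{equation}
The matrix is almost surely invertible, because every non-constant affine function of $Y$ has positive quadratic variation.

For $B\in\cI_d$, let $K$ be the smallest $A$-invariant subspace containing $U$ and $\ran P_0$. Comparing \eqref{first} and \eqref{second} shows that the spectral component of $U$ along $u$ is $Vu$, so $u\in K$. Let $\Gamma$ be the covariance matrix of $\xi_0$.

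\begin{Lem}\label{Lem_gram}
Let $B\in\cI_d$. Almost surely, the following holds for every family $(\delta_T,\theta_T)\in\RR\times\RR^d$ such that $f_T(t)=\delta_T\ee^{-st/2}+\theta_T^\top Z_t$ satisfies $\int_0^Tf_T(t)^2\,\dd t=O(T)$ as $T\to\infty$.
\begin{itemize}
\item[{\rm(i)}] $\theta_T=O(1)$, and $\theta_T^\top x\to0$ for every $x\in K$.
\item[{\rm(ii)}] $\frac1T\int_0^Tf_T(t)\xi_t\,\dd t-\sqrt V\,\Gamma\theta_T\to0$.
\end{itemize}
\end{Lem}

\proof
(i) The integral over $[0,1]$ alone gives $|\delta_T|+\|\theta_T\|=O(\sqrt T)$. Put $g(t)=\theta_T^\top\ee^{At}P_+U$. By \eqref{second}, the norm of $g$ in $L^2[T-1,T]$ grows at most polynomially in $T$. The function $r\mapsto g(T-r)$ lies in the finite-dimensional space spanned by the entries of $\ee^{-Ar}P_+$, on which the $L^2[0,1]$-norm is a norm. Hence $g$ and each of its derivatives are $O(T^C\ee^{-\eta(T-t)})$ for $t\le T$. Taking $t=0$ gives $\theta_T^\top A^jP_+U\to0$ for all $j\ge0$. Moreover,
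\begin{equation}\label{middle}
f_T(t)=\theta_T^\top\bigl(\ee^{At}P_0U+\sqrt V(\xi_t+\zeta_t)\bigr)+O(\ee^{-\eta T}),\qquad t\in[T/4,T/2].
\end{equation}

For $N\in\NN$, let $\sum_{j=0}^nq_jx^j$ be the characteristic polynomial of $\ee^{AN}$ on $\ran P_0$. Its roots have modulus one, so $q_n=1$ and $\sum_j|q_j|\le2^d$. The filter $f\mapsto\sum_jq_jf(\cdot+jN)$ annihilates every function $\ee^{At}P_0x$. Therefore $\chi_t=\sum_jq_j(\xi+\zeta)_{t+jN}$ is a stationary ergodic moving average of $W$. Its covariance matrix $\Gamma_N$ is positive definite, since $\theta^\top\chi$ has positive quadratic variation for $\theta\ne0$. Apply the filter to \eqref{middle}, and use the ergodic theorem. This gives
\[
\theta_T^\top(\Gamma_N+o(1))\theta_T\le C,
\]
with $C$ independent of $N$. So $\theta_T=O(1)$, and each limit point $\theta$ satisfies $\theta^\top\Gamma_N\theta\le C$ for all $N$.

The part of $\theta^\top\chi_0$ coming from $\xi$ has variance bounded in $N$. If $n\ge1$, the part coming from $\zeta$ has variance at least
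$\int_0^N\|\theta^\top\ee^{At}P_0D^{1/2}\|^2\dd t$,
which is the contribution of the noise on $[(n-1)N,nN]$. A non-zero exponential polynomial with imaginary exponents is not square integrable on $[0,\infty)$. Hence $\theta^\top P_0=0$. As $K$ is spanned by $\ran P_0$ and the vectors $A^jP_+U$, this proves (i).

(ii) Put $g_T(t)=f_T(t)-\sqrt V\theta_T^\top\xi_t$. Then $\int_0^Tg_T^2\,\dd t=O(T)$, and by the ergodic theorem it suffices to show that $\int_0^Tg_T\xi\,\dd t=o(T)$. Let $\cV$ be the space spanned by $\ee^{-st/2}$ and the entries of $\ee^{At}$. It is shift invariant and has dimension at most $d+1$. By \eqref{second}, on the block $I_k=[kN,(k+1)N]$ we have
\[
g_T(t)=\varphi_{T,k}(t)+\sqrt V\,\theta_T^\top P_0\int_{kN}^t\ee^{A(t-r)}D^{1/2}\,\dd W_r+O(\ee^{-\eta t}),\qquad\varphi_{T,k}\in\cV .
\]
For fixed $N$, the last two terms have squared norm $o(T)$ in $L^2[0,T]$, because $\theta_T^\top P_0\to0$. Let $\omega_k$ be the norm of the coordinatewise projection of $\xi$ onto $\cV$ in $L^2(I_k)$. The sequence $(\omega_k)$ is stationary and ergodic. Since $\xi$ has bounded spectral density, $\EE\omega_0^2$ is bounded in $N$. By the Cauchy--Schwarz inequality,
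\[
\Bigl\|\int_0^Tg_T\xi\,\dd t\Bigr\|
\le\Bigl(\sum_k\|\varphi_{T,k}\|_{L^2(I_k)}^2\Bigr)^{1/2}\Bigl(\sum_k\omega_k^2\Bigr)^{1/2}+o(T)\le\frac{CT}{\sqrt N}+o(T).
\]
The sums run over the blocks inside $[0,T]$, and the last incomplete block contributes $o(T)$. Let $N\to\infty$.
\proofend

\begin{Pro}\label{Pro_MLE}
Let $B\in\cI_d$ and $M=K+\ran P_-$, and let $J$ be the map induced by $A$ on $\RR^d/M$. Then almost surely:
\begin{itemize}
\item[{\rm(i)}] $\widehat B_T\to B^M$ as $T\to\infty$.
\item[{\rm(ii)}] Every eigenvalue of $J$ has positive real part and has geometric multiplicity at least two for $A$. If its algebraic multiplicity for $A$ is two, then it is a simple eigenvalue of $J$.
\end{itemize}
\end{Pro}

\proof
(i) Fix $i$, and let $(\delta_T,\theta_T)$ be the error of the estimator \eqref{MLEformula}. Put
\[
h_t=(\ee^{-st}Y^i_t)^{-1/2},\qquad h=(Vu_i)^{-1/2},\qquad H_t=(\ee^{-st/2},Z_t^\top)^\top .
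\]
Then $h_t=h+O(\ee^{-\eta t})$, and \eqref{MLEformula} reads
\begin{equation}\label{normal}
\int_0^Th_t^2f_T(t)H_t\,\dd t=\sigma_i\int_0^Th_tH_t\,\dd W^i_t .
\end{equation}
Take the scalar product with $(\delta_T,\theta_T)$ and apply Lemma \ref{Lem_self} with $k=0$. Since $\delta_T^2+\|\theta_T\|^2\le C\int_0^1f_T^2\,\dd t$, we get $\int_0^Tf_T^2\,\dd t=O(T)$. So Lemma \ref{Lem_gram} applies.

Let $\Pi$ be the orthogonal projection onto $K^\perp$. By \eqref{second}, $\Pi Z_t=\sqrt V\,\Pi\xi_t+O(\ee^{-\eta t})$, and hence
\begin{equation}\label{left}
\frac1T\,\Pi\int_0^Th_t^2f_T(t)Z_t\,\dd t=h^2V\,\Pi\Gamma\theta_T+o(1).
\end{equation}
Next we show that
\begin{equation}\label{right}
\frac1T\,\Pi\int_0^Th_tZ_t\,\dd W^i_t\to-h\sqrt V\,\Pi P_+D^{1/2}e_i .
\end{equation}
Let $1/\varepsilon\in\NN$, and freeze the integrand at the last point of the grid with mesh $\varepsilon$. Lemma \ref{Lem_self} holds for all vectors simultaneously, so it can be used with the rows of the random matrix $\Pi$. Together with the ergodic theorem, it shows that freezing changes the left-hand side of \eqref{right} by at most
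$C\sup_{r\le\varepsilon}(\EE\|\xi_r-\xi_0\|^2)^{1/2}+o(1)$, with $C$ independent of $\varepsilon$. By the ergodic theorem again, the frozen expression converges to
\[
h\sqrt V\,\Pi\,\frac{\EE(\xi_0W^i_\varepsilon)}{\varepsilon}
=-h\sqrt V\,\Pi\,\frac1\varepsilon\int_0^\varepsilon\ee^{-Ar}\,\dd r\,P_+D^{1/2}e_i .
\]
Letting $\varepsilon\to0$ proves \eqref{right}.

By \eqref{normal}--\eqref{right} and Lemma \ref{Lem_gram}(i), every limit point $\theta$ of $\theta_T$ satisfies
\begin{equation}\label{limit}
\theta\in K^\perp,\qquad\Pi(\Gamma\theta+P_+De_i)=0 .
\end{equation}
If $\theta\in K^\perp$ and $\theta^\top\Gamma\theta=0$, then $\theta^\top$ annihilates $P_+$, $P_-$ and $P_0$, so $\theta=0$. Thus \eqref{limit} has at most one solution. If $M=\RR^d$, then $\ran P_+\subset K$ and the solution is $0$. Otherwise take $L$ and $Q$ as in the definition of $S^M$, and put $\theta=S^MDe_i=-L^\top Q^{-1}LDe_i\in K^\perp$. Since $LP_+=L$ and $LP_-=0$, the range of $\Gamma L^\top$ lies in $\ran P_+$, and $L\Gamma L^\top=Q$. So $\Gamma\theta+P_+De_i$ belongs to $\ran P_+\cap\ker L\subset K$, and $\theta$ solves \eqref{limit}. Its transpose is the $i$-th row of $DS^M$.

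(ii) The real parts are positive because $M\supset\ran(P_0+P_-)$. For an eigenvalue $\mu$ of $J$, some left eigenvector of $A$ for $\mu$ vanishes on $M$. Since $U\in M$, Proposition \ref{Pro_path} shows that almost surely not all of them do. Both assertions follow.
\proofend

\begin{Rem}\label{Rem_sing}
(i) Proposition \ref{Pro_MLE} is a counterpart, for square-root noise, of the results on least squares in \cite{DST,Nie,PM}. We need it as a tool for Section \ref{Pos}.

(ii) If $B\in\cI_d$ and $B'\in\cM_d\setminus\{B\}$, then $\PP_B\perp\PP_{B'}$. Indeed, Lemma \ref{Lem_gram}(i) with $\theta_T=\sqrt T\theta$ shows that $\int_0^\infty(\theta^\top Z_t)^2\dd t=\infty$ for $\theta\ne0$. So the second integral in \eqref{LR} diverges, and $\Lambda_T(B')\to0$ almost surely. In particular, the laws used in Theorems \ref{Thm_indep} and \ref{Thm_amb} are pairwise singular.

(iii) Given $Y$, the MLE of $\gamma$ in \eqref{Xtilde} is unbiased and Gaussian. For $B\in\cI_d$ its conditional covariance is $O(1/T)$ by Lemma \ref{Lem_gram}(i). Hence $\beta=\gamma-\kappa B$ has a consistent estimator on every estimable subset of $\cI_d$. If all $\varrho_i\ne0$, it has none on the sets of Section \ref{Neg}. It matters here that $\beta$ is unknown, as it is in \cite{BP}: with $\beta$ known and all $\varrho_i\ne0$, one could recover $B\in\cI_d$ from $\gamma$.
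\proofend
\end{Rem}

\section{Existence of consistent estimators}\label{Pos}

For $q\in\RR$, let $\cI_d(q)$ be the set of $B\in\cI_d$ whose eigenvalues other than $s$ have real part at most $qs$.

\begin{Thm}\label{Thm_threshold}
The set $\cI_d(q)$ is estimable if and only if $d\le2$ or $q\le1/2$. In these cases the MLE of $B$ is strongly consistent.
\end{Thm}

\proof
If $d\le2$ or $q\le1/2$, every eigenvalue of $A$ with positive real part is simple. So $M=\RR^d$ in Proposition \ref{Pro_MLE}, and $\widehat B_T\to B$.

Let $d\ge3$ and $q>1/2$. Take $B=(d+2\varepsilon)I+\one\one^\top$. Then $s=2d+2\varepsilon$, and $\lambda=s/2+\varepsilon$ has $d-1\ge2$ independent left eigenvectors. The reflections are $B_\ell=B-2\varepsilon D\ell\ell^\top/(\ell^\top D\ell)$, with eigenvalues $s$ and $s/2\pm\varepsilon$. For small $\varepsilon>0$, they and $B$ belong to $\cI_d(q)$, and Theorem \ref{Thm_double} applies.
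\proofend

The last theorem gives a converse to Theorem \ref{Thm_amb}. Its estimator undoes the reflection made by the MLE.

\begin{Thm}\label{Thm_local}
Let $B_0\in\cI_d$ be diagonalizable over $\CC$, with positive off-diagonal entries. The following are equivalent.
\begin{itemize}
\item[{\rm(i)}] Some neighbourhood of $B_0$ is estimable.
\item[{\rm(ii)}] On some neighbourhood of $B_0$ there is an estimator of $B$ which is strongly consistent for all admissible $a,\alpha,\beta$.
\item[{\rm(iii)}] $B_0$ is not ambiguous.
\end{itemize}
The other matrices in the neighbourhood need not be diagonalizable.
\end{Thm}

\proof
Clearly (ii) implies (i), and (i) implies (iii) by Theorem \ref{Thm_amb}. Assume (iii). Let $A_0,D_0$ correspond to $B_0$, and let $n_\mu\ge0$ be the multiplicity of $\mu$ as an eigenvalue of $A_0$. By Definition \ref{Def_amb}(a), $n_\mu\le1$ on the imaginary axis.

Call $\mu$ \emph{paired} if $\Re\mu>0$, $n_\mu\ge2$ and $n_{-\mu}\ge1$. We claim that then
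\begin{equation}\label{paired}
n_\mu=2\qquad\text{and}\qquad\dim\ker(G(A_0)-\mu I)=2 .
\end{equation}
If $n_\mu\ge3$, the single linear condition $\ell^\top D_0\ell_0=0$ leaves two independent left eigenvectors, contrary to (iii). The kernel consists of the vectors $(x,\mu x)$ with $(\mu I+A_0^*)(\mu I-A_0)x=0$. If $y=(\mu I-A_0)x$ were non-zero, then $\ell_0=D_0^{-1}y$ would be a left eigenvector of $A_0$ for $-\mu$. It would satisfy $\ell^\top D_0\ell_0=\ell^\top y=0$ for every left eigenvector $\ell$ for $\mu$, again contrary to (iii). This proves \eqref{paired}.

Around the eigenvalues $\mu$ of $A_0$ and of $-A_0$, choose disjoint closed discs $\Delta_\mu$ of a common small radius. Those with centre off the imaginary axis should not meet the axis. The quantities $s,u,A,D$ depend continuously on $B$. So, with the radius small enough, there is a compact neighbourhood $\cU\subset\cI_d$ of $B_0$ such that, for $B\in\cU$,
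\begin{itemize}
\item $A$ has exactly $n_\mu$ eigenvalues in the interior of each $\Delta_\mu$;
\item $\dim\ker(G(A)-zI)\le2$ for $z\in\Delta_\mu$, whenever $\mu$ is paired.
\end{itemize}
Write $E_\mu(A)\subset\CC^d$ for the spectral subspace of $A$ belonging to $\Delta_\mu$.

For an $A$-invariant subspace $M\subset\RR^d$, let $j_\mu$ count the eigenvalues in $\Delta_\mu$ of the induced map on $\RR^d/M$. Let $\cR$ be the set of pairs $(B,M)$, with $B\in\cU$ and $M$ an $A$-invariant subspace containing $u$, such that
\begin{itemize}
\item if $j_\mu>0$, then $\Re\mu>0$ and $n_\mu\ge2$;
\item if $j_\mu>0$ and $n_\mu=2$, then $j_\mu=1$ and $A$ is scalar on $E_\mu(A)$.
\end{itemize}
The numbers $j_\mu$ are locally constant, so $\cR$ is compact, and $(B,M)\mapsto B^M$ is continuous on it. For $B\in\cU$, Proposition \ref{Pro_MLE} shows that almost surely $\widehat B_T\to B^M$ with $(B,M)\in\cR$. Define $\widetilde B_T$ as the first component of a measurably chosen minimizer of $\|B^M-\widehat B_T\|$ over $\cR$. By compactness, $\widetilde B_T$ is strongly consistent on $\cU$ once we show that, on $\cR$, the matrix $B^M$ determines $B$.

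The matrix $B^M$ determines $s$, its eigenvalue of largest real part, and the eigenvector $u$. So it determines $D$, $A^M$ and $G=G(A^M)=G(A)$. Let $\mu$ be an eigenvalue of $A_0$ with $\Re\mu\ge0$. The matrix $A^M$ has $n_\mu-j_\mu$ eigenvalues in $\Delta_\mu$, so $j_\mu$ is determined. We check that the graph $\{(x,Ax):x\in E_\mu(A)\}$ is determined too.
\begin{itemize}
\item If $j_\mu=0$, then $E_\mu(A)$ lies in the complexification of $M$, where $A=A^M$. So the graph is that of $A^M$ over $E_\mu(A^M)$.
\item If $j_\mu>0$ and $n_{-\mu}=0$, the graph is the spectral subspace of $G$ for $\Delta_\mu$, by Lemma \ref{Lem_refl}(iv).
\item Otherwise $\mu$ is paired, so $n_\mu=2$ and $j_\mu=1$. Then $A=\mu'I$ on $E_\mu(A)$, where $\mu'$ is the only eigenvalue of $A^M$ in $\Delta_\mu$. The graph is a two-dimensional subspace of $\ker(G-\mu'I)$, and hence equals it.
\end{itemize}

Now let $(B_1,M_1)$ and $(B_2,M_2)$ in $\cR$ have the same reflection. Then $A_2=A_1+DS$ with $S$ symmetric, and $G(A_1)=G(A_2)$. By Lemma \ref{Lem_refl}(iii),
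\[
A_1^\top S+SA_2=0 .
\]
We have just shown that $E=\bigoplus_{\Re\mu\ge0}E_\mu(A_k)$ is the same for $k=1,2$, and that $S$ vanishes on it. Let $E^-_k=\bigoplus_{\Re\mu<0}E_\mu(A_k)$. For $y\in E_1^-$ and $x\in E_2^-$, the last display gives
\[
y^\top Sx=(\ee^{A_1t}y)^\top S\,\ee^{A_2t}x\to0\qquad\text{as }t\to\infty .
\]
Since $S$ is symmetric and $\CC^d=E\oplus E_1^-=E\oplus E_2^-$, it follows that $S=0$. Hence $B_1=B_2$.
\proofend

\begin{Ex}\label{Ex}
(i) Let $d\ge3$ and $B=\lambda I+\one\one^\top$ with $\lambda>-d$, so that $s=\lambda+d$. This matrix is ambiguous only for $\lambda=d$. At $\lambda=d$ the MLE is consistent, but no neighbourhood is estimable. For $\lambda>d$ the opposite happens. The space $M$ in Proposition \ref{Pro_MLE} has dimension at most two, so the MLE is inconsistent, while $\widetilde B_T$ is strongly consistent on a neighbourhood.

(ii) Let $d=4$, and let $B$ be the circulant matrix with first row $(9,2,1,2)$. Then $s=14$ and $u=\one/4$. The eigenvalue $8$ has the left eigenvectors $(1,0,-1,0)^\top$ and $(0,1,0,-1)^\top$, and the eigenvalue $6=s-8$ has the left eigenvector $(1,-1,1,-1)^\top$. So $B$ has an estimable neighbourhood if and only if $\sigma_1\ne\sigma_3$ or $\sigma_2\ne\sigma_4$.
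\proofend
\end{Ex}

\begin{Rem}
Theorem \ref{Thm_amb} does not require diagonalizability. We do not claim its converse when $B_0$ is not diagonalizable.
\proofend
\end{Rem}

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{A uniform bound for stochastic integrals}

The following lemma is an instance of the method of mixtures, see de la Pe\~na, Klass and Lai \cite{PKL}.

\begin{Lem}\label{Lem_self}
Let $W$ be a one-dimensional Wiener process, and let $H$ be a progressively measurable $\RR^n$-valued process with $\sup_{t\ge0}\ee^{-pt}\|H_t\|<\infty$ almost surely, where $p\ge0$ is non-random. Put $p'=2n(p+1)+2$. There is an almost surely finite $C$ such that, for all $x\in\RR^n$, all integers $k\ge0$ and all $T\ge k$,
\[
\Bigl|x^\top\!\int_k^TH_t\,\dd W_t\Bigr|^2\le(C+p'T)\Bigl(\int_k^T(x^\top H_t)^2\,\dd t+\ee^{-k}\|x\|^2\Bigr).
\]
\end{Lem}

\proof
Fix $k$, and put $N_T=\int_k^TH_t\,\dd W_t$ and $R_T=\int_k^TH_tH_t^\top\dd t$. Integrate $\exp\{x^\top N_T-\frac12x^\top R_Tx\}$ in $x$ against the centred normal law with covariance $\ee^kI$. The result,
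\[
\det(I+\ee^kR_T)^{-1/2}\exp\bigl\{\tfrac12N_T^\top(R_T+\ee^{-k}I)^{-1}N_T\bigr\},\qquad T\ge k,
\]
is a continuous non-negative supermartingale starting from one. By the maximal inequality and the Borel--Cantelli lemma, its supremum is at most $C\ee^k$ for all $k$. Since $\log\det(I+\ee^kR_T)\le C+2n(p+1)T$, we obtain $N_T^\top(R_T+\ee^{-k}I)^{-1}N_T\le C+p'T$. The Cauchy--Schwarz inequality finishes the proof.
\proofend

\end{document}
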